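# Sharp Rates for Imitation Learning from Offline Data with Partial Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation learning from $n_e$ expert state-action pairs and $n_o$ offline transitions that cover the expert with coefficient $C$. Chang et al. (2021) bound the imitation gap by the $\ell_1$ error of a learned model. We prove a stronger theorem, which charges a model only for its variance-adjusted error on one scalar function at a time. With $S$ states, $A$ actions and horizon $H$, their offline error $\tilde O(H^2\sqrt{CS^2A/n_o})$ becomes $\tilde O(H^{3/2}\sqrt{CSA/n_o})$, and the factor $A$ disappears for deterministic experts. For such experts we prove a matching lower bound for all sample sizes and all $C\ge2$. The minimax gap is
$$
\tilde\Theta\left(\min\left\{H,\ \ \frac{H^2S}{n_e},\ \ H\sqrt{\frac S{n_e}}+H^{3/2}\sqrt{\frac{CS}{n_o}}\right\}\right).
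$$
The theorem also improves the rates for kernelized and Gaussian process dynamics, and it applies to low-rank models with unrestricted next-state distributions.

## 1 Introduction

An imitator that errs once may reach states about which its demonstrations say nothing, and then err again. This *covariate shift* is why the loss of behavior cloning (BC) can grow quadratically with the horizon [2, 3]. Queries to the expert or access to the environment can help, but an offline learner has neither.

Chang, Uehara, Sreenivas, Kidambi and Sun [1] showed that a static set of transitions can take the place of the environment, provided that it covers the expert. Their algorithm, MILO, uses a model whose $\ell_1$ error at $(s,a)$ is at most $\sigma(s,a)$. For a cost class $\mathcal F$, their main theorem bounds the imitation gap by
$$
8H^2\,\mathbb E_{d^{\pi_e}_P}[\min(\sigma,1)]+2H\sqrt{\frac{\log(2|\mathcal F|/\delta)}{2n_e}}.\tag{1}
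$$
The first term is quadratic in $H$. It is also small only when the whole next-state distribution has been learned at the pairs that the expert visits.

In this work we remove both losses. Our contributions are the following.

1. We prove a general bound for imitation learning (IL) with a confidence set of models (Theorem 1). Under the assumptions of [1] it implies (1).
2. We construct a confidence set from scalar moment tests. Its offline error is $O(H^{3/2}\sqrt{C\Gamma/n_o})$, where $\Gamma$ is the entropy of a class of conditional moments (Theorem 2). This can be far smaller than the entropy of the model class.
3. We determine the minimax rate in discrete MDPs with deterministic experts, jointly in $S,A,H,C,n_e,n_o$, up to a factor $\sqrt{\log(An_o)}$. For stochastic experts, our offline error is optimal up to logarithms whenever $n_e\le HS$ (Theorems 3 and 4).

The table compares the leading offline errors, with logarithms omitted.

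| Model | MILO [1] | This paper |
|---|---|---|
| Discrete, deterministic expert | $H^2\sqrt{CS^2A/n_o}$ | $H^{3/2}\sqrt{CS/n_o}$ |
| Discrete, any expert | $H^2\sqrt{CS^2A/n_o}$ | $H^{3/2}\sqrt{CSA/n_o}$ |
| Kernel dynamics, effective dimension $d^*$ | $H^2(d^*)^2\sqrt{d_{\mathcal S}C/n_o}$ | $H^{3/2}\sqrt{d^*d_{\mathcal S}C/n_o}$ |

Our results are statistical. We do not claim that the algorithm runs in polynomial time.

### 1.1 Related work

**Imitation learning.** The limits of learning from demonstrations alone are studied in [3, 5], and the case of known dynamics in [3, 4]. The faster known-dynamics rates there use whole expert trajectories, whereas [1] and this paper use independent pairs. Liu et al. [6] analyze pessimistic adversarial IL with linear models. With online access, Xu et al. [7] use reward-free exploration, and their interaction complexity scales with $S^2A$. Li, Zhou and Zhang [8] give second-order online bounds in terms of the entropy of the model class. Their lower bound on interactions decays exponentially with the number of demonstrations. We know of no earlier matching bounds in both sample sizes.

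**Offline RL.** Uehara and Sun [9] replace pointwise penalties by optimization over a confidence set, and we adopt this idea. Wang et al. [10] sharpen its analysis. For a known cost, their worst-case rate in our normalization is $H^{3/2}\sqrt{C\log|\mathcal P|/n_o}$, where $\log|\mathcal P|$ is of order $S^2A$ for tabular models. Li et al. [11] obtain the optimal tabular rate, with sample complexity linear in $S$, for one known reward and a deterministic optimal policy. Guarantees that hold for all rewards at once have paid a further factor $S$, under their respective notions of coverage [12, 13]. We show that this factor is unnecessary under the density-ratio coverage of [1]. The preprint [14] studies horizon dependence for Bellman-complete value classes. Our complexity measure also covers second moments, so the settings differ.

**Techniques.** Gaining $\sqrt H$ from the law of total variance goes back to [15]. Testing a model against scalar functions appears in [16, 17], and the use of second moments in [18]. Our tests are betting tests [19], which were applied to variance-adaptive regression in [20]. The rare states in our lower bounds are adapted from [3, 4], and the slowly mixing chain from [15]. We add three things: a simulation lemma organized by time lag, tests that control its error term, and instances in which an unseen expert action exactly cancels a perturbation of the dynamics.

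## 2 Setting

We use the setting of [1]. The MDP has state space $\mathcal S$, action space $\mathcal A$, horizon $H\ge2$ and a known initial distribution $d_0$. The kernel $P$ and the cost $c:\mathcal S\times\mathcal A\to[0,1]$ are unknown. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. Time-dependent problems are covered by including time in the state.

Write $x=(s,a)$. Let $V^\pi_{Q,f}$ be the expected total cost of $\pi$ under a kernel $Q$ and cost $f$. Let $d^\pi_P$ be the state-action distribution of $\pi$ under $P$, averaged over the $H$ steps.

The learner receives two independent datasets:

- $\mathcal D_e$ contains $n_e$ i.i.d. pairs from $d^{\pi_e}_P$. The expert $\pi_e$ may be stochastic and suboptimal.
- $\mathcal D_o$ contains $n_o$ i.i.d. transitions $(x_i,s_i')$, with $x_i\sim\rho$ and $s_i'\sim P(\cdot|x_i)$.

The goal is to make $\mathrm{Gap}(\pi)=V^\pi_{P,c}-V^{\pi_e}_{P,c}$ small. The coverage coefficient $C^\pi$ is the least $C$ with $d^\pi_P\le C\rho$. The learner knows neither $\rho$ nor $C^{\pi_e}$.

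**Function classes.** The learner has a class $\mathcal F$ of $[0,1]$-valued costs, a class $\mathcal P$ of kernels and a class $\Pi$ of policies.

**Assumption 1.** $c\in\mathcal F$, $P\in\mathcal P$ and $\pi_e\in\Pi$.

We write $Qg(x)=\mathbb E_{s'\sim Q(\cdot|x)}g(s')$, $\ \pi m(s)=\mathbb E_{a\sim\pi(s)}m(s,a)$ and $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We take minima to be attained. An $\varepsilon$-minimizer would add $\varepsilon$ to the upper bounds.

## 3 Algorithm

**Algorithm 1 (imitation with a confidence set).**

1. **Model testing.** Use $\mathcal D_o$ to form a set $\widehat{\mathcal P}\subseteq\mathcal P$.
2. **Consistency.** If all policies in $\Pi$ are deterministic, let $\Pi_e$ consist of those that agree with $\mathcal D_e$. Otherwise let $\Pi_e=\Pi$.
3. **Pessimistic min-max imitation.** Return
$$
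\hat\pi\in\arg\min_{\pi\in\Pi_e}\mathcal L(\pi),\qquad \mathcal L(\pi)=\sup_{Q\in\widehat{\mathcal P},\,f\in\mathcal F}\big\{V^\pi_{Q,f}-H\,\mathbb E_{\mathcal D_e}f\big\}.
$$

If $\widehat{\mathcal P}$ is empty, return any member of $\Pi_e$. Step 2 is the BC constraint suggested in [1, Section 5].

**What the models are tested on.** Given $\pi,Q,f$, define the *lagged costs*
$$
g_0=\pi f,\qquad g_{j+1}=\pi(Qg_j).\tag{2}
$$
Thus $g_j(s)\in[0,1]$ is the cost that $Q$ predicts $j$ steps after a visit to $s$. Let $\mathcal G(\pi,Q)$ collect these functions over $f\in\mathcal F$ and $0\le j\le H-2$. A model will need to predict each $g_j(s')$ well only on average over state-action pairs.

### 3.1 Specialization to offline RL

If a cost $f$ is given, return $\hat\pi_f\in\arg\min_{\pi\in\Pi}\sup_{Q\in\widehat{\mathcal P}}V^\pi_{Q,f}$. One confidence set serves all costs (Remark 1).

## 4 Analysis

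**Assumption 2.** $P\in\widehat{\mathcal P}$ with probability at least $1-\delta$.

We give three examples. For $\eta\in[0,1]$, put $\psi_\eta(y)=y+\eta y^2$.

**Example 1 (calibrated models).** Suppose, as in [1], that with probability $1-\delta$ we have $\|\hat P(\cdot|x)-P(\cdot|x)\|_1\le\sigma(x)$ for all $x$. Let $\widehat{\mathcal P}$ consist of the $Q\in\mathcal P$ that satisfy the same inequalities.

**Example 2 (moment tests).** Let $\mathbf 1_\pi$ be the indicator of $\{(s,a):\pi(a|s)>0\}$ if $\mathcal A$ is countable, and the constant $1$ otherwise. Consider all quadruples
$$
\big(g,\ \mathbf 1_\pi Qg,\ \mathbf 1_\pi Q'g,\ \mathbf 1_\pi Q'(g^2)\big),\qquad \pi\in\Pi,\quad Q,Q'\in\mathcal P,\quad g\in\mathcal G(\pi,Q).\tag{3}
$$
Fix $N$ quadruples of $[0,1]$-valued functions that cover this class to accuracy $1/n_o$ in the supremum norm of each coordinate. Set
$$
\Gamma=\log(3n_oN/\delta),\qquad \Lambda=\{1,\tfrac12,\tfrac14,\dots\}\cap[1/n_o,1].
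$$
Each cover element $(\tilde g,\tilde m,p_1,p_2)$ and each $\eta\in\Lambda$ define a *test*:
$$
m=(\tilde m-2/n_o)_+,\qquad B=\{x:\psi_\eta(m(x))>p_1(x)+\eta p_2(x)\},
$$
$$
Z(x,s')=\mathbf 1_B(x)\,\psi_\eta'(m(x))\,\big(m(x)-\tilde g(s')\big),\qquad K=\prod_{i=1}^{n_o}\Big(1+\frac\eta{18}Z(x_i,s'_i)\Big).
$$
The test *fires* if $K\ge e^\Gamma$, which is evidence that $m$ overestimates $P\tilde g$. A model $Q$ is rejected if some firing test satisfies $m\le Q\tilde g$ everywhere. Let $\widehat{\mathcal P}$ be the set of models that are not rejected.

**Example 3 (KNRs and GPs).** Suppose $s'=W^*\phi(x)+\mathcal N(0,\zeta^2I)$ in $\mathbb R^{d_{\mathcal S}}$. Here $\phi$ is a known map into the unit ball of a separable Hilbert space, and each row of $W^*$ has norm at most $R$. This includes the kernelized nonlinear regulators (KNRs) and Gaussian process (GP) models of [1]. With $\phi_i=\phi(x_i)$ and $\lambda=\max\{\zeta^2,9\log(n_o/\delta)\}$, set
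$$
\widehat\Sigma=\sum_i\phi_i\phi_i^\top+\lambda I,\qquad \widehat W=\sum_is_i'\phi_i^\top\widehat\Sigma^{-1},\qquad \hat d=\sum_i\phi_i^\top\widehat\Sigma^{-1}\phi_i.
$$
Keep the models whose parameter $W$ satisfies
$$
\|(W-\widehat W)\widehat\Sigma^{1/2}\|_{\rm HS}\le\beta:=R\sqrt{\lambda d_{\mathcal S}}+\zeta\sqrt{d_{\mathcal S}\hat d}+\zeta\sqrt{2\log(1/\delta)}.
$$

Appendix A verifies Assumption 2 for Examples 2 and 3.

**General results.** We measure the error of $Q$ on a function $g$ by
$$
J_\eta(Q,g)(x)=\big[\psi_\eta(Qg(x))-P(\psi_\eta\circ g)(x)\big]_+.
$$
The identity
$$
\psi_\eta(m)-\psi_\eta(y)=\psi_\eta'(m)(m-y)-\eta(m-y)^2\tag{4}
$$
shows that $J_\eta$ is an error in the mean, reduced by a variance term. Define
$$
\mathcal E^\pi(\eta)=\sup_{Q\in\widehat{\mathcal P}}\ \sup_{g\in\mathcal G(\pi,Q)}\mathbb E_{d^\pi_P}J_\eta(Q,g),\qquad 
\mathrm{Err}_o(\pi)=\min\Big\{H,\ \inf_{\eta\in[0,1]}\Big(\frac{\eta H}4+H^2\mathcal E^\pi(\eta)\Big)\Big\}.
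$$

**Theorem 1 (general bound).** Suppose Assumption 1 holds. On the event $P\in\widehat{\mathcal P}$,
$$
\mathrm{Gap}(\hat\pi)\le \mathrm{Err}_o(\pi_e)+\mathrm{Err}_e,\qquad \mathrm{Err}_e=2H\sup_{f\in\mathcal F}\big|\mathbb E_{d^{\pi_e}_P}f-\mathbb E_{\mathcal D_e}f\big|.
$$
In particular, if Assumption 2 holds and $\mathcal F$ is finite, then with probability at least $1-2\delta$,
$$
\mathrm{Gap}(\hat\pi)\le \mathrm{Err}_o(\pi_e)+2H\sqrt{\frac{\log(2|\mathcal F|/\delta)}{2n_e}}.
$$

The improvement has two sources. The variance term saves a factor $\sqrt H$. In addition, the supremum over $g$ is *outside* the expectation, so the cost of a union bound over $g$ is paid once. An $\ell_1$ or Hellinger bound lets $g$ vary with $x$, and pays that cost at every pair. Both kinds of bound follow from Theorem 1.

**Corollary 1.** On the event $P\in\widehat{\mathcal P}$:

(a) In Example 1, $\mathrm{Err}_o(\pi_e)\le H^2\,\mathbb E_{d^{\pi_e}_P}[\min(\sigma,1)]$.

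(b) For any confidence set, $\mathrm{Err}_o(\pi_e)\le7H^{3/2}\sup_{Q\in\widehat{\mathcal P}}\big(\mathbb E_{d^{\pi_e}_P}\mathrm{Hel}^2(P(\cdot|x),Q(\cdot|x))\big)^{1/2}$.

Part (a) gives the guarantee (1). Part (b) is an IL counterpart of the worst-case bound in [10]. The next theorem does not require the model to be accurate in either distance.

**Theorem 2 (error for moment tests).** Suppose Assumption 1 holds and use Example 2. With probability at least $1-2\delta$, we have $P\in\widehat{\mathcal P}$ and
$$
\mathrm{Err}_o(\pi)\le15\,H^{3/2}\sqrt{\frac{C^\pi\,\Gamma}{n_o}}\qquad\text{for all }\pi\in\Pi.
$$

There is no lower-order term and no minimum sample size.

**Remark 1 (implications for offline RL).** On the same event,
$$
V^{\hat\pi_f}_{P,f}-V^\pi_{P,f}\le15H^{3/2}\sqrt{C^\pi\Gamma/n_o}\qquad\text{for all }f\in\mathcal F,\ \pi\in\Pi.
$$
For discrete MDPs and deterministic $\Pi$, we will see that $\Gamma=\tilde O(S)$ even when $\mathcal F$ contains every cost. So $\tilde O(H^3SC/\varepsilon^2)$ transitions suffice to compete with every $C$-covered policy in $\Pi$, for all costs simultaneously. This is the order obtained in [11] for a single reward in the discounted setting.

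### 4.1 Analysis: Discrete MDPs

Let $|\mathcal S|=S$ and $|\mathcal A|=A\ge2$. Let $\Pi_k$ be the set of policies that use at most $k$ actions in each state. Then $\Pi_1$ consists of the deterministic policies, and $\Pi_A$ of all policies.

**Theorem 3 (upper bound).** Let $\pi_e\in\Pi_k$. Run Algorithm 1 with Example 2, taking $\Pi=\Pi_k$, all kernels, all costs, and $\delta=1/(4n_o)$. For a universal constant $c_1$,
$$
\mathbb E\,\mathrm{Gap}(\hat\pi)\le H\sqrt{\frac{Sk}{n_e}}+c_1H^{3/2}\sqrt{\frac{C^{\pi_e}Sk\log(An_o)}{n_o}}.
$$
If $k=1$, the same output also satisfies $\mathbb E\,\mathrm{Gap}(\hat\pi)\le H^2S/n_e$. If the cost depends only on the state and $\mathcal F$ is restricted accordingly, the first term becomes $H\sqrt{S/n_e}$ for every $k$.

Let $\mathfrak R_k$ be the minimax expected gap over instances with $\pi_e\in\Pi_k$ and $C^{\pi_e}\le C$. In this definition the learner may know $\rho$ and may return a randomized, history-dependent policy.

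**Theorem 4 (lower bounds).** Let $S\ge3$, $A\ge2$, $H\ge2$, $C\ge2$ and $n_e,n_o\ge1$.

(a) For deterministic experts,
$$
\mathfrak R_1\gtrsim\min\left\{H,\ \frac{H^2S}{n_e},\ H\sqrt{\frac S{n_e}}+H^{3/2}\sqrt{\frac{CS}{n_o}}\right\}.
$$

(b) If $n_e\le HS$ and $1\le k\le A$, then, even when the cost is known,
$$
\mathfrak R_k\gtrsim\frac1{\log(2k)}\min\left\{H,\ H^{3/2}\sqrt{\frac{CSk}{n_o}}\right\}.
$$

Both bounds hold on instances where the expert is optimal and the cost depends only on the state.

Theorems 3 and 4(a) give the minimax rate stated in the abstract. Since $\mathfrak R_k\ge\mathfrak R_1$, the bounds also match for every $k$, up to logarithms, when costs depend only on the state and $n_e\le HS$.

For deterministic experts, the rate shows when offline data can help. They improve the worst-case order of BC only if $S\ll n_e\ll H^2S$. In that range, reaching the known-dynamics rate $H\sqrt{S/n_e}$ takes
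$$
n_o=\tilde\Theta(CH\,n_e)
$$
transitions. The offline error bound of [1] falls to this level at $n_o=\tilde\Theta(CH^2SA\,n_e)$.

### 4.2 Analysis: Low-rank MDPs, KNRs and GPs

**Low-rank MDPs.** Let $\Phi$ be a finite set of bounded maps $\mathcal S\times\mathcal A\to\mathbb R^d$. Let $\mathcal P$ contain every kernel $Q$ for which some $\varphi\in\Phi$ satisfies $Qg\in\mathrm{span}(\varphi_1,\dots,\varphi_d)$ for all bounded $g$. On an infinite state space this class can have infinite Hellinger entropy, even when $d=|\Phi|=1$.

**Corollary 2 (error for low-rank MDPs).** Suppose Assumption 1 holds with $\Pi$ and $\mathcal F$ finite, and use Example 2. With probability at least $1-2\delta$, we have $P\in\widehat{\mathcal P}$ and
$$
\mathrm{Err}_o(\pi_e)\lesssim H^{3/2}\sqrt{\frac{C^{\pi_e}\{d\log(3n_o)+\log(|\Phi||\Pi||\mathcal F|/\delta)\}}{n_o}}.
$$

**KNRs and GPs.** Let $\Sigma_\rho=\mathbb E_\rho\phi\phi^\top$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Following [1], define the relative condition number $C_\phi$ as the least $C$ with $\mathbb E_{d^{\pi_e}_P}\phi\phi^\top\preceq C\Sigma_\rho$. The effective dimension is
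$$
d^*=\min\Big\{j:\ j\ge n_o\zeta^{-2}\sum_{l>j}\mu_l\Big\}\le\mathrm{rank}(\Sigma_\rho).
$$

**Theorem 5 (error for KNRs and GPs).** Use Example 3 with $n_o\ge4$. With probability at least $1-3\delta$, we have $P\in\widehat{\mathcal P}$ and
$$
\mathrm{Err}_o(\pi_e)\le c_2H^{3/2}\sqrt{\frac{C_\phi\,d_{\mathcal S}\{d^*+\log(n_o/\delta)\}}{n_o}},
$$
where $c_2$ depends only on $R$ and $\zeta$.

This follows from Corollary 1(b) and standard ridge regression estimates. The bound tends to zero for every bounded kernel with $C_\phi<\infty$, because $\sum_l\mu_l\le1$ implies $d^*=o(n_o)$. By comparison, when $\mu_l\asymp l^{-a}$, the GP bound of [1] tends to zero only for $a>4$.

## 5 Conclusion

Offline transitions can reduce covariate shift before they suffice to estimate next-state distributions. Testing models on lagged costs gives the minimax rate, up to a logarithm, for deterministic experts in discrete MDPs. We leave open an efficient implementation, the case $C<2$, and the full rate for stochastic experts when $n_e>HS$ or costs depend on actions.

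## Appendix A. Confidence set designs

We write $\psi=\psi_\eta$ throughout. Note that $1\le\psi'\le3$ on $[0,1]$.

### A.1 Moment tests

**Lemma 1.** In Example 2, each of the following holds with probability at least $1-\delta$.

(a) $P\in\widehat{\mathcal P}$.

(b) For all $\pi\in\Pi$, $Q\in\widehat{\mathcal P}$, $g\in\mathcal G(\pi,Q)$ and $\eta\in\Lambda$,
$$
\mathbb E_\rho[\mathbf 1_\pi J_\eta(Q,g)]\le\frac{50\,\Gamma}{n_o\eta}.
$$

*Proof.* There are at most $n_oN\le\delta e^\Gamma$ tests, and they are fixed before the data are drawn. Put $\alpha=\eta/18$. Since $|Z|\le3$, we have $|\alpha Z|\le1/6$, so $K>0$.

(a) Only a test with $m\le P\tilde g$ everywhere can reject $P$. For such a test $\mathbb EZ\le0$, so $\mathbb EK\le1$. By Markov's inequality it fires with probability at most $e^{-\Gamma}$. A union bound proves (a).

(b) *Step 1: tests that do not fire.* For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$. Using $Z^2\le9\,\mathbf 1_B(m-\tilde g)^2$ and (4),
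$$
Z-2\alpha Z^2\ge\mathbf 1_B\big[\psi'(m)(m-\tilde g)-\eta(m-\tilde g)^2\big]=\mathbf 1_B\big[\psi(m)-\psi(\tilde g)\big].
$$
Let $\Delta=\mathbb E_\rho\big[\mathbf 1_B\{\psi(m)-P(\psi\circ\tilde g)\}\big]$. Independence gives
$$
\mathbb EK^{-1}\le(1-\alpha\Delta)^{n_o}\le e^{-n_o\alpha\Delta}.
$$
By Markov's inequality and a union bound, with probability $1-\delta$ every test satisfies $K^{-1}\le e^{\Gamma-n_o\alpha\Delta}$. Work on this event. A test that does not fire has $K^{-1}>e^{-\Gamma}$, and therefore
$$
\Delta\le\frac{2\Gamma}{n_o\alpha}=\frac{36\Gamma}{n_o\eta}.\tag{5}
$$

*Step 2: choosing a test.* Fix $\pi,Q,g,\eta$ as in (b), and put $\iota=1/n_o$. Take the cover element that approximates (3) with $Q'=P$. Then
$$
m\le(\mathbf 1_\pi Qg-\iota)_+\le Q\tilde g.
$$
Since $Q$ was not rejected, this test did not fire, so (5) applies. Also $m=0$ wherever $\mathbf 1_\pi=0$, which gives $B\subseteq\{\mathbf 1_\pi=1\}$.

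*Step 3: approximation.* On $\{\mathbf 1_\pi=1\}$ we have $Qg-3\iota\le m\le Qg$. On this set,
$$
0\le\psi(Qg)-\psi(m)\le9\iota,\qquad |P(\psi\circ g)-p_1-\eta p_2|\le2\iota,\qquad |P(\psi\circ g)-P(\psi\circ\tilde g)|\le3\iota.
$$
Let $D=\psi(Qg)-P(\psi\circ g)$. On $\{\mathbf 1_\pi=1\}\setminus B$, the first two bounds give $D\le11\iota$. On $B$ they give $D\ge-2\iota$, so
$$
D_+\le D+2\iota\le\psi(m)-P(\psi\circ\tilde g)+14\iota.
$$
Hence $\mathbb E_\rho[\mathbf 1_\pi D_+]\le\Delta+14/n_o$. Combine this with (5), $\Gamma\ge1$ and $\eta\le1$. ∎

### A.2 KNRs and GPs

**Lemma 2.** Example 3 satisfies Assumption 2.

*Proof.* Let $e_i=s_i'-W^*\phi_i$. Then
$$
(\widehat W-W^*)\widehat\Sigma^{1/2}=-\lambda W^*\widehat\Sigma^{-1/2}+\sum_ie_i\phi_i^\top\widehat\Sigma^{-1/2}.
$$
The first term has Hilbert–Schmidt norm at most $R\sqrt{\lambda d_{\mathcal S}}$. Condition on the $x_i$. The norm of the second term has second moment $\zeta^2d_{\mathcal S}\hat d$. It is a 1-Lipschitz function of $(e_i)_i$, because $\sum_i\phi_i\phi_i^\top\preceq\widehat\Sigma$. By Gaussian concentration, it is at most $\zeta(d_{\mathcal S}\hat d)^{1/2}+\zeta\sqrt{2\log(1/\delta)}$ with probability $1-\delta$. ∎

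## Appendix B. Proof of Theorem 1

The usual simulation lemma pairs a different value function with the state-action distribution at each time. We instead treat the cost at each time separately and group the errors by lag. Each $g_j$ is then integrated against the single distribution $d^\pi_P$.

**Lemma 3 (lagged simulation lemma).** For any $\pi,Q,f$ and $\eta\in[0,1]$, the functions (2) satisfy
$$
V^\pi_{Q,f}-V^\pi_{P,f}\le\frac{\eta H}4+H\sum_{j=0}^{H-2}\mathbb E_{d^\pi_P}J_\eta(Q,g_j).
$$

*Proof.* Let $x_h=(s_h,a_h)$, $1\le h\le H$, be a trajectory of $\pi$ under $P$. Fix $t\le H$. The expected cost at time $t$ is $u_t=\mathbb Eg_{t-1}(s_1)$ under $Q$, and $v_t=\mathbb Eg_0(s_t)$ under $P$.

For $h<t$, put $j=t-h-1$. Jensen's inequality over $a_h$ and the definition of $J_\eta$ give
$$
\mathbb E\psi(g_{j+1}(s_h))\le\mathbb E\psi(Qg_j(x_h))\le\mathbb E\psi(g_j(s_{h+1}))+\mathbb EJ_\eta(Q,g_j)(x_h).
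$$
Let $U_t=\sum_{h<t}\mathbb EJ_\eta(Q,g_{t-h-1})(x_h)\ge0$. Apply Jensen's inequality over $s_1$ and chain the inequalities above:
$$
\psi(u_t)\le\mathbb E\psi(g_0(s_t))+U_t=\psi(v_t)+\eta\,\mathrm{Var}(g_0(s_t))+U_t\le\psi(v_t)+\frac\eta4+U_t.
$$
If $u_t\ge v_t$, then $\psi'\ge1$ gives $u_t-v_t\le\eta/4+U_t$. If $u_t<v_t$, the same inequality is trivial.

Now sum over $t$. Each pair $(h,j)$ occurs at most once, and $J_\eta\ge0$. Therefore
$$
\sum_tU_t\le\sum_{j=0}^{H-2}\sum_{h=1}^H\mathbb EJ_\eta(Q,g_j)(x_h)=H\sum_{j=0}^{H-2}\mathbb E_{d^\pi_P}J_\eta(Q,g_j).\qquad∎
$$

*Proof of Theorem 1.* Values lie in $[0,H]$, so Lemma 3 implies
$$
\sup_{Q\in\widehat{\mathcal P},\,f\in\mathcal F}\big(V^\pi_{Q,f}-V^\pi_{P,f}\big)\le\mathrm{Err}_o(\pi).\tag{6}
$$
Since $P\in\widehat{\mathcal P}$, $c\in\mathcal F$ and $\pi_e\in\Pi_e$ almost surely,
$$
\mathrm{Gap}(\hat\pi)\le\mathcal L(\hat\pi)+\tfrac12\mathrm{Err}_e\le\mathcal L(\pi_e)+\tfrac12\mathrm{Err}_e\le\sup_{Q,f}\big(V^{\pi_e}_{Q,f}-V^{\pi_e}_{P,f}\big)+\mathrm{Err}_e.
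$$
Apply (6). The statement for finite $\mathcal F$ follows from Hoeffding's inequality and a union bound. ∎

**Lemma 4 (choice of $\eta$).** Let $\kappa>0$ and $\eta_0=2\sqrt{H\kappa}$. Suppose $\mathcal E^\pi(\eta)\le\kappa/\eta$ for every $\eta\in[\eta_0,1]$ that is a power of two. Then $\mathrm{Err}_o(\pi)\le2H^{3/2}\sqrt\kappa$.

*Proof.* The claimed bound equals $H\eta_0$, so it is trivial if $\eta_0>1$. Otherwise take the least power of two with $\eta\ge\eta_0$. Then $\eta\le\min\{1,2\eta_0\}$ and $\eta H/4+H^2\kappa/\eta\le H\eta_0/2+H\eta_0/4$. ∎

*Proof of Corollary 1.* (a) For $Q\in\widehat{\mathcal P}$ and $g$ with values in $[0,1]$,
$$
J_0(Q,g)(x)\le\tfrac12\|Q(\cdot|x)-P(\cdot|x)\|_1\le\min(\sigma(x),1).
$$
Take $\eta=0$.

(b) Fix $x$, and let $p,q$ be densities of $P(\cdot|x),Q(\cdot|x)$. Put $m=Qg(x)$, $w=\int(g-m)^2p$ and $\mathsf h=\mathrm{Hel}(p,q)$. Since $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$, Cauchy–Schwarz gives
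$$
m-Pg(x)=\int(g-m)(q-p)\le2\sqrt w\,\mathsf h+\mathsf h^2.
$$
By (4), for $\eta\in(0,1]$,
$$
J_\eta(Q,g)(x)\le\big[6\sqrt w\,\mathsf h+3\mathsf h^2-\eta w\big]_+\le12\,\mathsf h^2/\eta.
$$
Apply Lemma 4 and $2\sqrt{12}<7$. ∎

## Appendix C. Finite sample error bounds for each model

*Proof of Theorem 2 and Remark 1.* Work on both events of Lemma 1. The distribution $d^\pi_P$ is carried by $\{\mathbf 1_\pi=1\}$ and is at most $C^\pi\rho$. Hence $\mathcal E^\pi(\eta)\le\kappa/\eta$ for $\eta\in\Lambda$, where $\kappa=50C^\pi\Gamma/n_o$. Since $2\sqrt{H\kappa}\ge1/n_o$, Lemma 4 applies. Theorem 2 follows from $2\sqrt{50}<15$.

For Remark 1, the definition of $\hat\pi_f$ and (6) give
$$
V^{\hat\pi_f}_{P,f}\le\sup_{Q\in\widehat{\mathcal P}}V^{\hat\pi_f}_{Q,f}\le\sup_{Q\in\widehat{\mathcal P}}V^\pi_{Q,f}\le V^\pi_{P,f}+\mathrm{Err}_o(\pi).\qquad∎
$$

### C.1 Discrete MDPs

*Proof of Theorem 3.* There are at most $A^{Sk}$ indicators $\mathbf 1_\pi$ with $\pi\in\Pi_k$. Given the indicator, a quadruple (3) has at most $S+3Sk$ entries that can be nonzero. Rounding them to multiples of $1/n_o$ gives a cover with
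$$
N\le A^{Sk}(n_o+1)^{4Sk}.
$$
Thus $\Gamma\lesssim Sk\log(An_o)$, and Theorem 2 gives the offline term. Its failure event contributes at most $2\delta H=H/(2n_o)$, which is absorbed into that term.

When $\mathcal F$ contains all costs, $\mathrm{Err}_e$ is $H$ times the $\ell_1$ error of the empirical expert distribution. The support has at most $Sk$ points, so
$$
\mathbb E\,\mathrm{Err}_e\le H\sum_x\sqrt{d^{\pi_e}_P(x)/n_e}\le H\sqrt{Sk/n_e}.
$$
For costs that depend only on the state, apply the same argument to the state marginal.

Finally, let $k=1$, and let $\mathcal U$ be the set of states absent from $\mathcal D_e$. The policies $\hat\pi$ and $\pi_e$ agree outside $\mathcal U$. Couple their trajectories until the first visit to $\mathcal U$, which occurs with probability at most $Hd^{\pi_e}_P(\mathcal U)$. Hence $\mathrm{Gap}(\hat\pi)\le H^2d^{\pi_e}_P(\mathcal U)$, and
$$
\mathbb E\,d^{\pi_e}_P(\mathcal U)=\sum_sd^{\pi_e}_P(s)\big(1-d^{\pi_e}_P(s)\big)^{n_e}\le S/n_e.\qquad∎
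$$

### C.2 Low-rank MDPs

*Proof of Corollary 2.* The unit ball of a normed space of dimension at most $d$ has a $1/n_o$-cover of size $(3n_o)^d$. So the functions $Qg$, over all $Q\in\mathcal P$ and all $[0,1]$-valued $g$, have a supremum-norm cover of size $N_0=|\Phi|(3n_o)^d$. We clip its members to $[0,1]$.

Every lagged cost has the form $\pi f$ or $\pi(Qg)$, and averaging over $\pi$ does not increase the supremum norm. Hence we may take $N\le|\Pi|(|\mathcal F|+N_0)N_0^3$. Apply Theorem 2. ∎

### C.3 KNRs and GPs

We use the following result of Rudi, Canas and Rosasco [21, Lemma 3.6]. Take $n>3$ i.i.d. vectors in the unit ball of a separable Hilbert space, with second-moment operator $\Sigma$ and empirical version $\Sigma_n$. If $\frac9n\log\frac n\delta\le t\le\|\Sigma\|$, then $\Sigma+tI\preceq2(\Sigma_n+tI)$ with probability at least $1-\delta$.

*Proof of Theorem 5.* Taking $t=\lambda/n_o$ gives $n_o\Sigma_\rho\preceq2\widehat\Sigma$ with probability $1-\delta$. If $t>\|\Sigma_\rho\|$, this inequality holds trivially. On this event and that of Lemma 2, every retained $W$ satisfies
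$$
\mathbb E_{d^{\pi_e}_P}\|(W-W^*)\phi\|^2\le\frac{2C_\phi}{n_o}\|(W-W^*)\widehat\Sigma^{1/2}\|^2_{\rm HS}\le\frac{8C_\phi\beta^2}{n_o}.
$$
Two Gaussians with covariance $\zeta^2I$ and mean difference $v$ have $\mathrm{Hel}^2=2(1-e^{-\|v\|^2/(8\zeta^2)})\le\|v\|^2/(4\zeta^2)$. Corollary 1(b) therefore gives
$$
\mathrm{Err}_o(\pi_e)\le10H^{3/2}(\beta/\zeta)\sqrt{C_\phi/n_o}.
$$

It remains to bound $\hat d$. Let $\phi_i^\perp$ be the component of $\phi_i$ orthogonal to the top $d^*$ eigenvectors of $\Sigma_\rho$, and put $T=\sum_i\|\phi_i^\perp\|^2$. The summands lie in $[0,1]$, and $\mathbb ET\le\zeta^2d^*$. Thus $\mathbb Ee^T\le e^{2\zeta^2d^*}$, and $T\le2\zeta^2d^*+\log(1/\delta)$ with probability $1-\delta$.

Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\sum_i\phi_i\phi_i^\top$. Ky Fan's principle gives $\sum_{l>d^*}\hat\mu_l\le T$, so
$$
\hat d=\sum_l\frac{\hat\mu_l}{\hat\mu_l+\lambda}\le d^*+\frac T\lambda\le3d^*+1.
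$$
Substituting this into $\beta$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

### D.1 A common construction

Let $M=\lfloor S/3\rfloor\ge S/5$. There are $M$ blocks of states $\{y_i^+,y_i^-,z_i\}$. Any remaining states are unreachable. Put $\xi(y_i^\pm)=\pm1$ and $\xi(z_i)=0$.

Fix $\epsilon\le1/48$ and $p\in[0,1/2]$. For $u\in[-1,1]$, let $\nu_i(u)$ give mass $\epsilon$ to $z_i$ and mass $(1-\epsilon)(1\pm u)/2$ to $y_i^\pm$. Define
$$
d_0=\frac1M\sum_i\nu_i(0),\qquad P(\cdot|y_i^\pm,a)=\nu_i\big(\pm(1-p)-b_i\big),\qquad P(\cdot|z_i,a)=\nu_i(u_i(a)),
$$
where $|b_i|\le p$ and $u_i(a)\in\{-\gamma,\gamma\}$ for some $\gamma\in(0,1]$. The cost in block $i$ is $(1-\tau_i\xi(s))/2$, with $\tau_i\in\{\pm1\}$.

Call an action at $z_i$ *good* if $\tau_iu_i(a)=\gamma$, and *bad* otherwise. The expert takes good actions at $z_i$ and a fixed action $a_0$ elsewhere. Actions not specified below are copies of one fixed specified action.

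An episode stays in one block. Given block $i$, the event $s_h=z_i$ has probability $\epsilon$ and is independent of the earlier history, under any policy. Let $q_{i,h}$ be the probability that the learner's policy takes a bad action at time $h$, given $s_h=z_i$.

**Lemma 5.** The expert is optimal. Suppose that $\mathbb Eq_{i,h}\ge1/5$ for all $i,h$, where the expectation is over a prior on instances, the data and the learner's randomness. Then
$$
\mathbb E\,\mathrm{Gap}\ge\frac{\gamma\epsilon H}{160}\min\Big\{H,\frac1{p+\epsilon}\Big\}.
$$

*Proof.* Let $\omega_h=\mathbb E[\xi(s_h)\mid\text{block }i]$. Under any policy, $\omega_1=0$ and
$$
\omega_{h+1}=(1-\epsilon)\big[(1-p)\omega_h-(1-\epsilon)b_i+\epsilon\tau_i\gamma(1-2q_{i,h})\big].\tag{7}
$$
Subtract this from the expert's recursion, in which $q_{i,h}=0$. With $r=(1-\epsilon)(1-p)$, we obtain
$$
\mathrm{Gap}=\frac{\gamma\epsilon(1-\epsilon)}M\sum_i\sum_{h=1}^{H-1}q_{i,h}\sum_{l=0}^{H-h-1}r^l\ \ge0.
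$$
Let $L=\min\{H,1/(p+\epsilon)\}$. There are at least $L/2$ integers $l$ with $0\le l<L/2$. For each of them, $r^l\ge1-l(p+\epsilon)\ge1/2$ and $H-1-l\ge H/4$. Hence
$$
\sum_{h=1}^{H-1}\sum_{l=0}^{H-h-1}r^l=\sum_{l=0}^{H-2}(H-1-l)r^l\ge\frac{HL}{16}.
$$
Now use $1-\epsilon\ge1/2$ and $\mathbb Eq_{i,h}\ge1/5$. ∎

We need two elementary facts. First, for $|w|\le v$,
$$
\Big(\sqrt{\tfrac{v+w}2}-\sqrt{\tfrac{v-w}2}\Big)^2=v-\sqrt{v^2-w^2}\le w^2/v.\tag{8}
$$
Second, suppose two laws of a finite sequence have $j$-th conditional distributions within squared Hellinger distance $\alpha_j\le2$, for every history. Integrating out coordinates from last to first shows that their Hellinger affinity is at least $\prod_j(1-\alpha_j/2)$. Therefore
$$
\mathrm{TV}^2\le\mathrm{Hel}^2\le\sum_j\alpha_j.\tag{9}
$$

### D.2 Proof of part (a)

Draw $\theta$ uniformly from $\{\pm1\}^M$. Label two actions $\pm1$, and set
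$$
\gamma=1,\qquad u_i(a)=a,\qquad\tau_i=\theta_i,\qquad b_i=b\,\theta_i,
$$
with $b$ chosen below. The expert plays $\theta_i$ at $z_i$. Let
$$
\rho(y_i^\pm,a_0)=\frac3{4CM},\qquad\rho(z_i,\pm1)=\frac{1-3/(2C)}{2M}\ge\frac1{8M}.
$$
In both families below, the expert has $|\omega_h|\le\sqrt\epsilon$. Thus $d^{\pi_e}_P(y_i^\pm,a_0)\le3/(4M)$ and $d^{\pi_e}_P(z_i,\theta_i)=\epsilon/M$, which gives $C^{\pi_e}\le C$.

Fix $i,h$ and all coordinates of $\theta$ except $\theta_i$. Consider the joint law of the datasets, the learner's randomness and the episode up to $a_h$, conditional on $s_h=z_i$. For the earlier history, this conditioning only fixes the block.

Every action is bad for exactly one value of $\theta_i$. So if the two laws are within total variation $1/2$, the two error probabilities sum to at least $1/2$, and $\mathbb Eq_{i,h}\ge1/4$. It therefore suffices to make the sum in (9) at most $1/4$.

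**Family I: known dynamics.** Take
$$
b=0,\qquad p=\sqrt\epsilon,\qquad\epsilon=\tfrac1{48}\min\{1,M/n_e\}.
$$
The kernel does not depend on $\theta$, so only the demonstrations contribute to (9). By (7), the expert has $|\omega_h|\le\epsilon/p=\sqrt\epsilon$, and flipping $\theta_i$ flips the sign of $\omega_h$. Its mass at $y_i^\pm$ is thus $(1-\epsilon\pm\theta_i\bar\omega)/(2M)$, where $0\le\bar\omega\le\sqrt\epsilon$.

By (8), one demonstration contributes at most
$$
\frac1M\Big(2\epsilon+\frac{2\bar\omega^2}{1-\epsilon}\Big)\le\frac{6\epsilon}M.
$$
The sum is at most $1/8$. Lemma 5 gives
$$
\mathfrak R_1\gtrsim\min\{H^2\epsilon,H\sqrt\epsilon\}\gtrsim\min\big\{H,\ H^2S/n_e,\ H\sqrt{S/n_e}\big\}.\tag{10}
$$

**Family II: the expert cancels an unknown drift.** Take
$$
p=\frac1H,\qquad b=\frac\epsilon{1-\epsilon},\qquad\epsilon=\frac1{48}\min\Big\{\frac1H,\ \frac M{n_e},\ \sqrt{\frac{CM}{Hn_o}}\Big\}.
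$$
Then $b\le2\epsilon\le p$. For the expert, the last two terms in (7) cancel, so $\omega_h=0$ for every $h$. A demonstration is informative only at $z_i$, and it contributes $2\epsilon/M$ to (9).

By (8), a transition from $y_i^\pm$ contributes at most
$$
\frac{b^2}p+\frac{b^2}{2-p}\le8\epsilon^2H.
$$
Transitions from other states contribute nothing. An offline sample starts at $y_i^+$ or $y_i^-$ with probability $3/(2CM)$, and the episode has at most $H$ transitions. The sum in (9) is therefore at most
$$
\frac{2\epsilon n_e}M+\frac{12\epsilon^2Hn_o}{CM}+8\epsilon^2H^2\le\frac2{48}+\frac{20}{48^2}<\frac14.
$$
Since $p+\epsilon\le2/H$, Lemma 5 gives
$$
\mathfrak R_1\gtrsim H^2\epsilon\gtrsim\min\big\{H,\ H^2S/n_e,\ H^{3/2}\sqrt{CS/n_o}\big\}.\tag{11}
$$
The larger of the final expressions in (10) and (11) is at least half the expression in part (a). ∎

### D.3 Proof of part (b)

We may assume $2k\le A$. Otherwise replace $k$ by $\lfloor A/2\rfloor\ge k/3$, which changes only the constant.

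Label $2k$ actions by $(l,v)\in[k]\times\{\pm1\}$, and draw independent uniform signs $\theta_{i,l}$. Set
$$
p=b_i=0,\qquad\tau_i=1,\qquad\epsilon=\frac1{100H},\qquad u_i(l,v)=\gamma\,v\,\theta_{i,l}.
$$
The cost is the same in every instance. At $z_i$, the expert is uniform over the $k$ good actions. By (7), its state distribution does not depend on $\theta$.

Let $\rho$ give mass $\epsilon/(CMk)$ to each pair $(z_i,(l,v))$, and mass $(1-2\epsilon/C)/(2M)$ to each pair $(y_i^\pm,a_0)$. The expert's masses on these pairs are at most $\epsilon/(Mk)$ and $(1-\epsilon)/M$, respectively. Since $C\ge2$, we have $C^{\pi_e}\le C$. Put
$$
w=\frac{2\epsilon}{CMk},\qquad t=\log(48k),\qquad\gamma=\frac1{6t}\min\{1,(n_ow)^{-1/2}\}.
$$

Fix $i,h$. The offline log-likelihood ratio for $\theta_{i,l}$ is
$$
L_l=\ell\sum_{j=1}^{n_o}Y_j,\qquad\ell=\log\frac{1+\gamma}{1-\gamma}\le3\gamma,
$$
where $Y_j=v\,\xi(s'_j)$ if $x_j=(z_i,(l,v))$ for some $v$, and $Y_j=0$ otherwise. Given $\theta$, the $Y_j$ are independent, with $|Y_j|\le1$, $|\mathbb EY_j|\le w\gamma$ and $\mathbb EY_j^2\le w$.

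Since $t\ell\le1/2$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$
\mathbb Ee^{\pm tL_l}\le\exp\{n_ow(t\ell\gamma+t^2\ell^2)\}\le\exp\{12n_owt^2\gamma^2\}\le e^{1/3}.
$$
Hence $\Pr(\max_l|L_l|>1)\le2ke^{1/3-t}<0.06$.

The state $z_i$ occurs in $\mathcal D_e$ with probability at most $n_e\epsilon/M\le0.05$, because $n_e\le HS\le5HM$. Given $s_h=z_i$, it occurs earlier in the episode with probability at most $H\epsilon=0.01$.

So with probability at least $0.88$, none of these three events occurs. In that case, the likelihoods of the demonstrations and of the episode history do not depend on $\theta_{i,\cdot}$. The offline likelihood factorizes over the signs, so the posterior odds of each $\theta_{i,l}$ equal $e^{L_l}\in[1/e,e]$. Every action is then bad with posterior probability at least $1/(1+e)$. It follows that $\mathbb Eq_{i,h}\ge0.88/(1+e)>1/5$.

Lemma 5 now gives
$$
\mathfrak R_k\gtrsim\gamma H\gtrsim\frac1{\log(2k)}\min\Big\{H,\ H^{3/2}\sqrt{\frac{CSk}{n_o}}\Big\}.\qquad∎
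$$
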